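# A Short Proof of the Worst-Case Pricing Theorem for Logit Demand with Network Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Under logit demand with network effects, one price may support several equilibrium sales levels. Du, Cooper, and Wang solved the problem of maximizing revenue at the worst equilibrium, for a product with nonnegative intrinsic value. We give a simpler proof of their theorem. Under the same assumption, revenue is a strictly concave function of the *square* of sales, however strong the network effect is. This follows from one identity and the inequality $\log t<t$, and it replaces the case analysis of the original proof. We also obtain sharper forms of their asymptotic revenue estimates, for any fixed intrinsic value.

**Keywords:** Pricing, Logit Demand, Network Effect, Multiple Equilibria, Concavity

## 1 Introduction

This paper concerns a seller whose product becomes more attractive as more people buy it, as a messaging service does. Sales of such a product must be consistent with the valuations they create, so they solve a fixed point equation. When the network effect is strong, the equation may have both a high and a low solution at the same price. A cautious seller then judges each price by its least profitable solution.

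Du, Cooper, and Wang [3] solved this worst-case problem for logit demand with nonnegative intrinsic value. Their main theorem says that the cautious seller should use the best-case price if that price has a unique equilibrium. Otherwise, the seller should price just below the level at which a low equilibrium first appears.

The difficult step is to show that revenue is unimodal in the sales quantity $q$, although it is not concave when there are multiple equilibria. The proof in [3, Lemma 5.1] locates the two inflection points of the revenue relative to the turning points of the inverse demand curve. It then treats three ranges of $q$ by different arguments. One of these requires minimizing an auxiliary function, by solving a cubic, and checking the sign of the minimum.

We avoid all of these steps by using $s=q^2$ as the decision variable. The network effect contributes $\alpha q^2$ to revenue, where $\alpha$ measures its strength. This term spoils concavity in $q$, but it is linear in $s$, and the rest of the revenue is strictly concave in $s$. One calculation therefore covers every $q$ and every $\alpha$. The complete proof consists of Lemma 3.1, Proposition 3.2, and the proof of Theorem 4.1, and it relies on no outside results. After giving it, we treat negative intrinsic values and sharpen the two asymptotic theorems of [3].

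We end this section with a brief account of earlier work. The formulation, the statement of Theorem 4.1, and the division of prices into two ranges in its proof are due to [3]. We refer to results there by their numbers in the manuscript of November 10, 2017. The best-case problem, with several products, is studied in [2]. Without network effects, logit revenue is known to be concave in sales [1, 5], and our change of variable adapts that idea.

The single-product model appears earlier in Nadal et al. [6], and Gordon et al. [4] extend its analysis to other valuation distributions. The authors of [6] find the turning points of inverse demand and chart the parameters for which revenue has two local maxima. They also note that the first-order condition has only one solution when the intrinsic value is positive. Unimodality itself is thus not new. Our contribution is its proof through concavity in $q^2$, which to our knowledge has not been observed before.

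## 2 The Model

There is one product and a unit mass of customers. The product has intrinsic value $y$, and the network effect has strength $\alpha\ge0$. As in [3], we assume $y\ge0$ unless we say otherwise. The set of equilibrium sales quantities at price $p\in\mathbb R$ is

$$
Q(p)=\left\{q\in[0,1]:\ q=\frac{e^{\,y-p+\alpha q}}{1+e^{\,y-p+\alpha q}}\right\}. \tag{1}
$$

The next section shows that $Q(p)$ is nonempty and finite. The best-case and worst-case problems are

$$
\overline\pi=\sup_p\ \max_{q\in Q(p)}pq \tag{BC}
$$

and

$$
\underline\pi=\sup_p\ \underline\pi(p),\qquad\text{where }\ \underline\pi(p)=\min_{q\in Q(p)}pq. \tag{WC}
$$

An optimal solution of either problem is a pair $(p,q)$ in which $p$ attains the supremum and $q$ attains the inner maximum or minimum. A pair $(p,q)$ is $\epsilon$-optimal for (WC) if $q\in Q(p)$ and $pq=\underline\pi(p)>\underline\pi-\epsilon$.

## 3 Preliminary Analysis

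In this section we describe the equilibria and state the concavity property. Solving (1) for the price shows that $Q(p)=\{q\in(0,1):P(q)=p\}$, where

$$
P(q)=y+\alpha q-\log\frac{q}{1-q},\qquad P'(q)=\alpha-\frac1{q(1-q)}. \tag{2}
$$

The function $P$ tends to $+\infty$ at $0$ and to $-\infty$ at $1$. If $\alpha\le4$, it is strictly decreasing. Every price then has one equilibrium, and (WC) coincides with (BC).

If $\alpha>4$, let $q^L<1/2<q^H$ be the roots of $\alpha q(1-q)=1$, so that $q^L+q^H=1$ and $\alpha q^Lq^H=1$. Then $P$ strictly decreases on $(0,q^L]$, strictly increases on $[q^L,q^H]$, and strictly decreases on $[q^H,1)$. Its local minimum value is

$$
p^L:=P(q^L)=y+\frac1{q^H}+\log\frac{q^H}{q^L}, \tag{3}
$$

which is positive because $y\geq0$. Let $q^M$ be the unique point of $(q^H,1)$ with $P(q^M)=p^L$.

**Lemma 3.1.** *Suppose $\alpha>4$, and let $y$ be any real number.*

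1. *Every price $p<p^L$ has exactly one equilibrium. This gives a bijection between the prices $p<p^L$ and the quantities in $(q^M,1)$.*
2. *Every price $p\ge p^L$ has an equilibrium in $(0,q^L]$.*

*Proof.* We have $P\ge p^L$ on $(0,q^M]$. Moreover, $P$ maps $(q^M,1)$ bijectively onto $(-\infty,p^L)$, and it maps $(0,q^L]$ onto $[p^L,\infty)$. $\square$

The revenue at an equilibrium with sales $q$ is

$$
R(q)=qP(q),\qquad 0<q<1.
$$

The following property of $R$ is the key to our argument. It and the remaining results are proved in Section 5.

**Proposition 3.2.** *Suppose $y\ge0$ and $\alpha\ge0$. Then $R(\sqrt s)$ is strictly concave in $s\in(0,1)$. Moreover, there is a point $\widetilde q\in(0,1)$ such that $R$ strictly increases on $(0,\widetilde q\,]$ and strictly decreases on $[\,\widetilde q,1)$.*

Problem (BC) maximizes $pq$ over all equilibrium pairs $(P(q),q)$. Its unique optimal solution is therefore $(\overline p,\widetilde q)$, where $\overline p:=P(\widetilde q)$, and its value is $\overline\pi=R(\widetilde q)$.

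## 4 Main Results

We first state the solution of (WC), which is Theorem 4.1 of [3].

**Theorem 4.1.** *Suppose $y\ge0$ and $\alpha>4$.*

1. *If $\widetilde q>q^M$, then (WC) has exactly one optimal solution, namely $(P(\widetilde q),\widetilde q)$, and $\underline\pi=P(\widetilde q)\,\widetilde q$.*
2. *If $\widetilde q\le q^M$, then $\underline\pi=p^Lq^M$, and no price attains this value. For each $\epsilon\in(0,p^L]$, the equation $P(q^M+\delta)=p^L-\epsilon$ has a unique solution $\delta(\epsilon)$. This solution is positive, and $(p^L-\epsilon,\ q^M+\delta(\epsilon))$ is $\epsilon$-optimal.*

Lemma 5.1 below extends the theorem to $y\ge3\sqrt5-7-\log(2+\sqrt5)$, and to every real $y$ once $\alpha$ is large enough.

We next consider strong network effects. Let $\pi^\ddagger=\underline\pi(\overline p)$ be the revenue of a seller who charges the best-case price but meets the worst equilibrium. Theorems 4.2 and 4.3 of [3] state that $\overline\pi\sim\alpha$, $\underline\pi\sim\log\alpha$, and $\pi^\ddagger=\Theta(\alpha^2e^{-\alpha})$. The following result implies all three statements.

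**Theorem 4.2.** *Fix any real $y$. As $\alpha\to\infty$,*

$$
\overline\pi=\alpha-\log(2\alpha)+y-1+o(1),\qquad
\underline\pi=\log\alpha+y+1+o(1),\qquad
\pi^\ddagger\sim2\sqrt e\,\alpha^2e^{-\alpha}.
$$

## 5 Proofs and Auxiliary Results

**Proof of Proposition 3.2.** Write $t=q/(1-q)$, so that $1/(1-q)=1+t$ and $q\,dt/dq=t(1+t)$. Then

$$
R'(q)=y+2\alpha q-\log t-(1+t),\qquad qR''(q)=2\alpha q-(1+t)^2. \tag{4}
$$

Subtracting the first expression from the second removes $\alpha$:

$$
q^2\,\frac{d}{dq}\left[\frac{R'(q)}{q}\right]=qR''(q)-R'(q)=\log t-t-t^2-y. \tag{5}
$$

The right side is negative because $\log t<t$ and $y\ge0$. Hence $R'(q)/q$ is strictly decreasing. The derivative of $R(\sqrt s)$ at $s=q^2$ is $R'(q)/(2q)$, so this proves strict concavity. By (4), $R'$ tends to $+\infty$ at $0$ and to $-\infty$ at $1$. It therefore has exactly one zero $\widetilde q$, and it is positive before $\widetilde q$ and negative after it. $\square$

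**Proof of Theorem 4.1.** Since $p^L>0$, we have

$$
R(q^L)=p^Lq^L<p^Lq^M=R(q^M).
$$

Proposition 3.2 then forces $\widetilde q>q^L$, so $R$ increases on $(0,q^L]$. By Lemma 3.1, a price $p\ge p^L$ has an equilibrium $q\le q^L$, and hence

$$
\underline\pi(p)\le R(q)\le R(q^L)<R(q^M).
$$

By the same lemma, the prices $p<p^L$ earn exactly the revenues $R(q)$ with $q\in(q^M,1)$. By continuity, the supremum of these revenues is at least $R(q^M)$. Thus no price $p\ge p^L$ is optimal, and (WC) is equivalent to

$$
\underline\pi=\sup\{R(q):q^M<q<1\}.
$$

If $\widetilde q>q^M$, this supremum is attained at $\widetilde q$ and nowhere else. If $\widetilde q\le q^M$, then $R$ strictly decreases on $[q^M,1)$, so the supremum equals $R(q^M)=p^Lq^M$ and is not attained. Finally, for $\epsilon\in(0,p^L]$, Lemma 3.1 shows that the price $p^L-\epsilon$ has a single equilibrium $q^M+\delta(\epsilon)$, with $\delta(\epsilon)>0$. Its revenue is at least $(p^L-\epsilon)q^M>p^Lq^M-\epsilon$. $\square$

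This completes the proof of the main theorem. The rest of the section deals with negative $y$ and with asymptotics.

**Remark.** The maximum of $\log t-t-t^2$ is $-3/4-\log2$, attained only at $t=1/2$. By (5), Proposition 3.2 therefore holds for all $y\ge-3/4-\log 2$. This is the value of $y$ at the tip of the region with two local maxima in the phase diagram of [6].

For smaller $y$, concavity fails. However, the proof of Theorem 4.1 needs only $p^L>0$ and the unimodality of $R$. The next lemma uses this fact to recover the extensions stated in the remark after Lemma 5.1 of [3]. Its constant $y_1$, and the function $f$ in its proof, come from [3]. (The decimal $-0.9187$ given there for $y_1$ corresponds to a base-10 logarithm.)

**Lemma 5.1.** *Let $y_1=3\sqrt5-7-\log(2+\sqrt5)\approx-1.735$. Suppose $\alpha>4$ and either (a) $y\ge y_1$, or (b) $y$ is any real number and $\alpha$ exceeds a threshold depending on $y$. Then $p^L>0$, and $R'$ has a single zero $\widetilde q$, at which it changes from positive to negative. Consequently, the conclusions of Theorem 4.1 hold.*

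*Proof.* Since $\log(q^H/q^L)\ge1-q^L/q^H$, equation (3) gives $p^L\ge y+2$, which is positive in case (a). Equation (3) also gives $p^L\to\infty$ as $\alpha\to\infty$, which covers case (b).

Because $R'\to-\infty$ at $1$, it now suffices to find $b\in(0,1)$ such that $R'>0$ on $(0,b]$ and the right side of (5) is negative on $[b,1)$.

In case (a), take $b=1/2$. For $t\ge1$, the right side of (5) is at most $-2-y<0$. For $t\le1$, we have $R'(q)>f(q):=y+8q-\log t-1-t$, and

$$
qf'(q)=\frac{(1-t)(t^2+4t-1)}{1+t}.
$$

So the minimum of $f$ on $(0,1/2]$ occurs at $t=\sqrt5-2$, where $f=y-y_1\ge0$.

In case (b), choose $b$, depending only on $y$, so that the right side of (5) is negative on $[b,1)$. The function $R'(q)/q-2\alpha$ does not depend on $\alpha$. It is continuous and tends to $+\infty$ at $0$, so it is bounded below on $(0,b]$. Hence $R'>0$ on $(0,b]$ for all large $\alpha$. $\square$

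**Proof of Theorem 4.2.** Take $\alpha$ large enough for Lemma 5.1 to apply. We have $q^H\to1$ and $q^L=1/(\alpha q^H)\sim1/\alpha$, so (3) gives

$$
p^L=\log\alpha+y+1+o(1). \tag{6}
$$

We begin with the best case. The proof of Theorem 4.1 showed that $\widetilde q>q^L$. On $[q^L,q^H]$ we have $R'=P+qP'\ge p^L>0$, so in fact $\widetilde q>q^H$. Thus $\widetilde q\to1$. Put $t=\widetilde q/(1-\widetilde q)$. By (4), the condition $R'(\widetilde q)=0$ reads

$$
t+\log t=2\alpha\widetilde q+y-1.
$$

It follows that $t\sim2\alpha$ and $\alpha(1-\widetilde q)=\alpha/(1+t)\to1/2$. Therefore

$$
\overline p=y+\alpha\widetilde q-\log t=\alpha-\log(2\alpha)+y-\tfrac12+o(1). \tag{7}
$$

The first claim follows because $\overline\pi=\overline p-\overline p\,(1-\widetilde q)=\overline p-\tfrac12+o(1)$.

By (6) and (7), $\overline p>p^L$ for large $\alpha$, so Lemma 3.1 gives $\widetilde q\le q^M$. Part 2 of Theorem 4.1 then yields $\underline\pi=p^Lq^M$. Since $0<1-q^M<q^L$ and $p^Lq^L\to0$, the second claim follows from (6).

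For the last claim, let $q^\ddagger=\min Q(\overline p)$, so that $\pi^\ddagger=\overline p\,q^\ddagger$. Lemma 3.1 gives $q^\ddagger\le q^L$, and hence $\alpha q^\ddagger\le 1/q^H<2$. The equilibrium condition can be written as

$$
q^\ddagger=(1-q^\ddagger)\,e^{\,y-\overline p+\alpha q^\ddagger}.
$$

With (7), this gives $q^\ddagger=O(\alpha e^{-\alpha})$, so $\alpha q^\ddagger\to0$. The same equation now shows that $q^\ddagger\sim e^{\,y-\overline p}\sim2\sqrt e\,\alpha e^{-\alpha}$. Multiplying by $\overline p\sim\alpha$ finishes the proof. $\square$

## References

[1] L. Dong, P. Kouvelis, and Z. Tian. Dynamic pricing and inventory control of substitute products. *Manufacturing & Service Operations Management*, 11(2):317–339, 2009.

[2] C. Du, W. L. Cooper, and Z. Wang. Optimal pricing for a multinomial logit choice model with network effects. *Operations Research*, 64(2):441–455, 2016.

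[3] C. Du, W. L. Cooper, and Z. Wang. Optimal worst-case pricing for a logit demand model with network effects. *Operations Research Letters*, 46(3):345–351, 2018.

[4] M. B. Gordon, J.-P. Nadal, D. Phan, and V. Semeshenko. Entanglement between demand and supply in markets with bandwagon goods. *Journal of Statistical Physics*, 2013. doi:10.1007/s10955-012-0660-1; arXiv:1209.1321.

[5] H. Li and W. T. Huh. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing & Service Operations Management*, 13(4):549–564, 2011.

[6] J.-P. Nadal, D. Phan, M. B. Gordon, and J. Vannimenus. Monopoly market with externality: An analysis with statistical physics and agent based computational economics. arXiv:cond-mat/0311096, 2003.
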